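\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multi-agent rendezvous far below the connectivity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Place $N$ identical agents independently and uniformly at random in a disc of radius $n$. They move at speed at most one, communicate within unit distance, and know neither $n$ nor $N$. Hegarty, Martinsson and Zhelezov showed that they can asymptotically almost surely (a.a.s.) merge in time $O(n)$ when $Cn^2\log n<N=o(n^3)$, a range in which the communication graph is connected. We obtain time $O(n)$ whenever $Cn\le N\le 2^n$. Our agents have finitely many states, work at bounded rates and have no clocks. They have the local sensing and signalling abilities of the earlier paper and, like classical robots, can move exactly to a location computed from the positions of their neighbors. No algorithm achieves linear time when $N=o(n)$. For agents which also have clocks and counters, we show that the optimal merging time is $\Theta(n+n^2/N)$ whenever $N\to\infty$ and $N\le 2^n$.
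\end{abstract}

\maketitle
\setcounter{section}{-1}

\section{Notation}

Throughout, $\D$ is a disc of radius $n$ in $\mathbb{R}^2$ and $N=N(n)$ is the number of points placed in it. We put
\[
\lambda:=N/n^2,\qquad N':=\min\{N,n^2\}.
\]
The symbols $O$, $\Omega$, $\Theta$ and $o$ have their usual meanings, and ``a.a.s.'' means with probability tending to one as $n\to\infty$. The letters $c,C$ denote positive constants which may change from line to line. We write $B(y,r)$ for the closed disc of radius $r$ about $y$. Two points are \emph{neighbors} if their distance is at most one.

\section{Introduction}

Imagine a party of walkers dropped at random on a moor in thick fog. They have no map or compass, and they know neither the size of the moor nor the size of the party. If everyone is linked to everyone else by a chain of people within earshot, they can hope to agree on a meeting place before anybody moves. But suppose that almost everyone starts out alone. How much longer will it take them to meet? We shall see that, over a wide range, the loss is only a constant factor.

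In the classical multi-agent rendezvous problem, identical point robots of limited vision must merge at one location. In the algorithm of Ando, Oasa, Suzuki and Yamashita \cite{AOSY}, each robot repeatedly computes a destination from the positions of its neighbors and moves there. The visibility graph is assumed to be connected, and the algorithm keeps it so.

Hegarty, Martinsson and Zhelezov \cite{HMZ} considered $N$ uniformly random points in $\D$ and allowed neighbors to communicate. Their main result \cite[Theorem 2.4]{HMZ} is a randomised algorithm which a.a.s.\ merges the points in time $O(n)$, provided that
\begin{equation}\label{eq:old}
Cn^2\log n<N=o(n^3).
\end{equation}
Their points have finite memory and need no accurate clocks. The conference version \cite{HMZ2} treats the same range with unlimited memory, and we know of no later extension of the range for this problem. The lower limit in \eqref{eq:old} is, up to the constant, the threshold for connectivity of the communication graph \cite{P}. The question those authors regard as their most important \cite[Question 3.1]{HMZ} is whether merging is possible below this threshold, in particular for $N=\Theta(n^2)$, and if so how quickly. They suspected a negative answer. They also asked whether the upper limit can be raised \cite[Question 3.6]{HMZ}.

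Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by
\[
Cn\le N\le 2^n,
\]
still for finite-state points without clocks. At the lower end a typical point starts at distance of order $\sqrt n$ from every other. This end is best possible up to the constant, since linear time is impossible for $N=o(n)$ (Proposition \ref{prop:lower}). If the points have clocks and counters, we achieve the optimal time $\Theta(n+n^2/N)$ for all $N\le 2^n$ tending to infinity, however slowly. Thus, for communicating points, both questions have positive answers in these ranges.

We use one ability which is absent from the list of assumptions in \cite{HMZ}, though it is standard in the classical problem: a point can move exactly to a destination computed from positions that it sees. We also make precise the idea that the points work at bounded rates. The model is set out in Section \ref{sec:main}.

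There are three main ideas. First, half of the points stand still while the others walk until they meet one of them. This produces many small groups. Second, groups merge over a sequence of doubling distances. One group of size $k$ can find another at distance $L$ in time $O(L+L^2/k^2)$, if one spreads out as signposts and the other searches a narrow strip. The square in $k^2$ makes the search times summable. Third, a group which finds itself surrounded by a wide empty annulus collects everybody inside and stops. This decision is sometimes wrong, and we show that the mistakes cost only a small fraction of the groups.

Several ingredients have precedents. Storing numbers in the relative positions of a few robots is the idea of the TuringMobile of Di Luna, Flocchini, Santoro and Viglietta \cite{DFSV}. They use one such machine, supplied in advance, to gather a disconnected swarm, whereas we must build many from scratch. A bound of the shape $n+n^2/N$ is familiar from the search for a fixed target by agents who start together \cite{FKLS}, including finite automata \cite{ELUW}. Waking a sleeping swarm, starting from one active robot of limited vision, is studied in \cite{GHLM}, and the spread of a rumour among sparse random walkers in \cite{PPPU}. Merging by levels is in the spirit of \cite{GHS}, and the signposts are a geometric form of the baby-step giant-step method. For connected networks of agents with identifiers, fast leader election by very simple signals is known \cite{DBB}. We therefore regard the sparse end of our range as the main contribution.

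Section \ref{sec:main} contains the assumptions, the theorem and all the proofs. Section \ref{sec:comments} discusses what remains open.

\section{Rendezvous in a disc without connectivity}\label{sec:main}

We begin with two lemmas about random points, which share the following setting. Let $N\to\infty$ points be independent and uniform in $\D$. They are divided in advance into \emph{posts} and \emph{runners}, with at least $N/3$ of each. Every runner has a \emph{route}, which starts at its position and whose orientation is fixed in advance. There are two cases:
\begin{itemize}
\item[(a)] the routes are rays, and $N\ge 4n$;
\item[(b)] the routes are square spirals with unit spacing.
\end{itemize}
If $N\le n^2$, all points are \emph{marked}, and the \emph{trace} of a runner is the initial piece of its route of length $1/\lambda$. If $N>n^2$, then $\lceil n^2/3\rceil$ posts and as many runners, chosen in advance, are marked, and the trace of a runner is its starting point. The trace of a post is its position. For large $n$ a trace has diameter at most $n/4$, and its $r$-neighborhood has area $\Theta(n^2/N')$ for $\frac14\le r\le1$.

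A marked runner \emph{serves} a marked post $v$ if its trace comes within $\frac14$ of $v$, but not within $\frac12$ of any other marked post. Given an integer $q$, call $v$ \emph{supplied} if no other marked post is its neighbor and at least $q$ runners serve it.

\begin{lemma}\label{lem:supply}
There is $c_1=c_1(q)>0$ such that a.a.s.\ at least $2c_1N'$ posts are supplied.
\end{lemma}

\begin{proof}
Let $X$ be the number of supplied posts. Fix a marked post $v$ within $n/2$ of the center of $\D$. Each marked runner independently has a trace coming within $\frac14$ of $v$ with probability $\Omega(1/N')$. So at least $q$ do so with probability bounded away from zero. Condition on the runners and select $q$ such traces. Their $\frac12$-neighborhoods together with $B(v,1)$ have area $O(qn^2/N')$. The other marked posts all avoid this set with probability at least $(1-Cq/N')^{N'}$, which is also bounded away from zero. Hence $\mathbb{E}X=\Omega(N')$.

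Let $X_i$ be the value of $X$ when the marked point $i$ is deleted. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\operatorname{Var}X\le\sum_i\mathbb{E}(X-X_i)^2$. A runner serves at most one post, so deleting it changes $X$ by at most one. Deleting a post $u$ changes $X$ by at most one plus the number of other marked points whose traces come within distance one of $u$. Given $u$, this number is a sum of independent indicators with bounded total mean. Thus $\operatorname{Var}X=O(N')$, and Chebyshev's inequality completes the proof.
\end{proof}

Let $0<\delta<\frac18$ and let $K$ be a power of $4$. Put $\kappa(R)=R/2$ in case (a) and $\kappa(R)=K/2$ in case (b). An \emph{island} is a disc $B(z,R)$, with $R\ge K$ a power of two, which contains at least $\kappa(R)$ posts and also contains an open disc of radius $\delta R$ that lies in $\D$ and is free of posts.

\begin{lemma}\label{lem:island}
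Given $\delta$ and $\eta>0$, if $K$ is sufficiently large then a.a.s.\ at most $\eta N'$ marked points have a trace which meets an island.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\delta$. Condition on the position of a marked point $i$. Fix $R$, and put $x=\lambda R^2$ and $h=\kappa(R)-1\ge2$. An island of radius $R$ which meets a given disc $B(y,R)$ lies in $B(y,3R)$. In that event $B(y,3R)$ contains $h$ posts other than $i$. Moreover, one of $O(\delta^{-2})$ fixed discs of radius $\delta R/2$ in $\D$ is free of posts. So the event has probability at most
\[
\min\left\{\frac{(9x)^h}{h!},\ Ce^{-\delta^2x/16}\right\}\le Cx^2e^{-c(h+x)}.
\]
For this inequality, use the second term if $x>h/100$. Otherwise the first term is at most $(25x/h)^h\le(25x/h)^2\,4^{2-h}$.

The trace of $i$ can be covered by $O(1+R/x)$ discs of radius $R$ in case (a), and by $O(1+1/x)$ in case (b). In both cases it follows that
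\begin{equation}\label{eq:island}
\mathbb{P}(\text{the trace of $i$ meets an island of radius $R$})\le Cxe^{-c(\kappa(R)+x)}.
\end{equation}
As $R$ doubles, $x$ runs through a geometric progression. So the sum of \eqref{eq:island} over $R$ is at most $Ce^{-cK}$, which is less than $\eta/4$ for large $K$.

It remains to prove concentration. In case (a) with $\lambda\le n^{-1/2}$, the sum is $O(\lambda)=o(1)$ and Markov's inequality suffices. Otherwise the traces have diameter $o(n)$. Radii $R>nN^{-1/4}$ have $x>\sqrt N$ and contribute $o(1)$ to the sum, so Markov's inequality disposes of them too. Let $I_i$ indicate that the trace of $i$ meets an island of radius at most $nN^{-1/4}$. This depends only on the position of $i$ and on the posts within some distance $d=o(n)$ of it.

Two marked points $i,i'$ are more than $2d$ apart with probability $1-o(1)$. Given their positions, each other post falls within distance $d$ of one of them with probability $p=o(1)$. The total variation distance between $\operatorname{Bin}(m,p)$ and $\operatorname{Po}(mp)$ is at most $p$ \cite{BH}. Hence the posts in these two disjoint discs are within $o(1)$, in total variation, of a Poisson process. It follows that $\operatorname{Cov}(I_i,I_{i'})=o(1)$ uniformly. Since there are at most $2N'$ marked points, Chebyshev's inequality finishes the proof.
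\end{proof}

We now state our assumptions. Numbers in brackets refer to the corresponding assumptions in \cite{HMZ}.

\medskip\noindent
\emph{Assumption A} [1, 2, 3, 5]. The points are identical and start at time $0$. Each has finitely many states, which it shows as colors, a fair coin and a private orthonormal frame. It works in \emph{steps}, each lasting between $1$ and $\theta$ time units, where $\theta$ is a fixed constant. The frames and the durations are arbitrary, but are fixed in advance, independently of positions and coin tosses. Points do not obstruct one another, and remain distinguishable when they coincide.

\medskip\noindent
\emph{Assumption B} [4, 6, 10, 11]. In one step a point can test whether a given color is shown by another point within distance $\frac12$, or within distance $1$, and can single out such a point. It can also sweep through these points at one per step, meeting none twice and missing none that is present throughout. Choices left open here may be made by an adversary who does not know future coin tosses.

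\medskip\noindent
\emph{Assumption C} [4, 7, 8, 9]. A point can keep a bounded number of \emph{pointers} to points that it has singled out, for as long as they remain its neighbors. In one step it can read their colors and exact positions, and copy or compare their pointers.

\medskip\noindent
\emph{Assumption D.} In one step a point can move, at speed at most one, to a destination within distance one. The destination is given by one of finitely many formulas in the positions it reads, built from arithmetic operations, square roots and comparisons.

\medskip\noindent
The last assumption is used only in part (b) of the theorem.

\medskip\noindent
\emph{Assumption E.} Each point has a clock showing the time elapsed since the start, and a bounded number of integer counters.

\medskip
The points have \emph{merged} once they all occupy one location and never move again.

\begin{theorem}\label{thm:main}
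For each $\theta$ there are constants $C_1,C_2$ and two randomised algorithms, independent of $n$ and $N$, with the following properties. Let $N$ points be placed independently and uniformly at random in a disc of radius $n$.
\begin{itemize}
\item[(a)] Under Assumptions A--D, if $C_1n\le N\le2^n$, the first algorithm a.a.s.\ merges the points in time at most $C_2n$.
\item[(b)] Under Assumptions A--E, if $N\to\infty$ and $N\le2^n$, the second algorithm a.a.s.\ merges the points in time at most $C_2(n+n^2/N)$.
\end{itemize}
\end{theorem}

\begin{proof}
The two algorithms differ only in a few places, and we describe them together. There are three main steps:

\smallskip
{\sc Step 1:} Form many small groups, called stations.

{\sc Step 2:} Merge the stations into teams.

{\sc Step 3:} Test whether a team can reach everybody and, if so, collect everybody.

\smallskip\noindent
Steps 2 and 3 are repeated with increasing time budgets. The constants $\sigma,\Delta,q$ below depend only on $\theta$. The others are chosen in the order $\eps,A,Q,\delta,K,M,C_1$, each sufficiently small or large in terms of its predecessors. We first describe three tools.

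\medskip\noindent
\emph{Units.} A \emph{unit} consists of a \emph{head} and a bounded number of auxiliary points, all with pointers to one another. It stores a vector $v$ by keeping an auxiliary at displacement $v/(10(1+|v|))$ from the head. Numbers are stored as lengths, and the head's frame as two vectors. This is a simple version of the construction in \cite{DFSV}.

By Assumption D a unit can compute with these registers. Spare auxiliaries first move to represent the new values, and the old ones then copy them. To move by at most $\frac14$, the unit sends a marker to the destination. The auxiliaries translate by the vector from head to marker, and the head moves last. A unit can also copy the registers of a stationary unit whose head is within $\frac12$ of its own. A unit that displays data gives notice before changing them or leaving, so that readings in progress can finish.

Each such operation takes a fixed number of handshakes between the head and its auxiliaries. We make all operations use the same number, with every auxiliary taking part, and call this a \emph{tick}. After padding, a tick lasts between $2\theta$ and $\sigma$ time units for an integer $\sigma=\sigma(\theta)$. The times of a unit's ticks are determined once it is formed. Thus a unit can count ticks, and can store the \emph{address} of a location and return to it exactly. A single point can follow a unit by moving in each step to the current position of its head.

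\medskip\noindent
\emph{Raking.} Let $1\le b,k\le a$. We say that $k$ units \emph{rake} an $a\times b$ rectangle if they cover it by a grid of mesh $\frac14$, divide the long rows evenly among themselves, and stop at every node. Every location in the rectangle is within $\frac14$ of a stop. Each stop lasts a few ticks, so that points within $\frac12$ of it have time to react. Starting and finishing at the center, this takes time
\begin{equation}\label{eq:rake}
O(a+ab/k).
\end{equation}

\medskip\noindent
\emph{Timetables.} Certain units, called captains, keep a \emph{count}. This is the number of their ticks in (a), and the clock reading in (b). A \emph{timetable of scale $w$} is a bounded list of stages, the $i$th of which is allotted $d_iw$ counts for a constant $d_i$. Stage $i$ begins $a_iw$ counts after the start, where $a_0=2$ and $a_{i+1}=\sigma(a_i+d_i)+2$. The timetable ends when a further stage would begin. This has the following consequence.
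\begin{itemize}
\item[($*$)] If two captains start a timetable within time $w$ of each other, then stage $i$ of either ends before stage $i+1$ of the other begins.
\end{itemize}

\medskip\noindent
{\sc Step 1.} Each point tosses a coin to become a post or a runner, and waits until all its neighbors must have done so. A post is \emph{standing} until it first moves. It moves only after being \emph{retired}, which happens in Step 3. A retired post takes no further part in Step 1.

The posts hold a coin-tossing tournament, a local form of the one in \cite[Remark 2.3]{HMZ}. Initially all are contenders. In each round every contender tosses a coin, and it withdraws if it has tails while a neighboring contender has heads. Neighboring contenders keep in step by showing their round number modulo $3$ and their last two tosses, and waiting for each other. A contender with no neighboring contender \emph{wins}. Winners are therefore more than distance one apart.

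Give each post an infinite sequence of tosses in advance. Two neighbors who both survive a round have tossed alike so far. Hence a post whose sequence is lexicographically larger than those of all neighboring posts never withdraws. Since $N\le2^n$, a.a.s.\ no two sequences agree in their first $3n$ places, and then the tournament is over in time $O(n)$.

A runner advances by $\eps$ per step along its route, and stops when it sees a standing post within $\frac12$. In (a) the route is the ray along its first axis. In (b) it is a square spiral, and the runner walks only at the times specified below.

A winner hires stopped runners within distance $\frac12$, one at a time. No other winner competes for them. When it has $q$ of them, it arranges them into two units with heads at its own location, their \emph{home}. One of these is the captain. The post and its two units form a \emph{station}. A unit which is off duty at home, and whose post is retired or gone, dissolves into \emph{idle} points, which stand still. Runners hired by a post that retires before its station is complete also become idle.

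In (a), every runner has either stopped or left the vicinity of $\D$ for good by time $\theta(2n+2)/\eps+O(1)$. So a.a.s.\ all stations that are ever formed exist by a time $t_0=O(n/\eps)$.

\medskip\noindent
\emph{Phases.} A station runs through \emph{phases} $T=K,KQ,KQ^2,\dots$, where $K$ and $Q$ are powers of $4$. In (a) it begins when it is formed. In (b) the phases are reckoned from time $0$ by the clocks, and we put $t_0=0$. Phase $T$ is a timetable of scale $T$, lasting $AT$ counts in all. Its stages are:
\begin{center}
(0) preparation; (1) the ordinary levels; (2)--(5) the last level;\\
(6) census; (7) challenge; (8) verdict; (9) net; (10) collection.
\end{center}
A station takes part if, at the start of stage 0, its post is unretired and both its units are off duty at home. In stage 0 its captain draws a \emph{label} of $T$ random bits. There are $O(n^2)$ winners, so a.a.s.\ the labels are distinct in every phase with $T\ge n$. In (b), runners walk for time $T$ in stage 0, and at no other time.

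Call phase $T$ \emph{regular} if $T\ge2t_0$. Take $Q$ large compared with $\sigma A$. Then every station starts a regular phase $T$ by time $t_0+\sigma AT/(Q-1)\le T$, so ($*$) applies to all stations. Units released from earlier phases have distance $O(T/Q)$ to travel, and are home by time $2T$. Hence no work of any other phase overlaps with that of a regular phase.

\medskip\noindent
{\sc Step 2.} A \emph{team} consists of a captain, who stays at its home, called the \emph{base}, and other units, the \emph{members}, who wait there for orders. Initially each participating station is a team. Since bases are more than distance one apart, a captain can count, instruct or hear reports from $k$ members in time $O(k)$. A team \emph{joins} another by sending all its units, including its captain, to become members at the other base. It \emph{disbands} by sending them home. A member who finds no captain of its phase on duty at the base also goes home.

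Write $T=4^j$ and $J=\lfloor2j/3\rfloor$. The \emph{ordinary levels} are $s=-j+1,\dots,J$, with parameters
\[
L_s=2^s\sqrt T,\qquad w_s=\left\lceil\frac{T}{(1+|s|)^2}\right\rceil,\qquad k_s=3^s\quad(s\ge1).
\]
Note that $k_s\le L_s\le T^{5/6}$ and $\sum_sw_s=O(T)$. Level $s$ is a timetable of scale $w_s$ with five stages. We write $L=L_s$ and $k=k_s$.

\emph{Display.} If $s\le0$, the captain displays $(T,s)$. If $s\ge1$ and the team has fewer than $2k$ members, it \emph{halts}: it skips the remaining levels and waits for the census. Otherwise $k$ members become \emph{signposts}, equally spaced around the perimeter of a square of side $4L$ centered at the base. Each displays $(T,s)$ and the address of the base.

\emph{Search.} If $s\le0$, one member rakes the square of side $2L$ centered at the base and reads the captains it meets. If $s\ge1$, then $k$ members rake the rectangle $[-12L,12L]\times[-8L/k,8L/k]$, in the captain's frame, and read all signposts within $\frac12$ of their stops. The captain lists the other bases within distance $L$ for which $(T,s)$ was seen. If the searchers run short of time, they turn back and the team disbands.

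\emph{Recall.} The signposts return.

\emph{Decision.} The captain waits for a number of counts drawn uniformly from $\{1,\dots,W\}$, where $W$ is the largest power of two not exceeding $w_s$. It then shows ``deciding'', and sends a member to visit the listed bases and return. If one of them showed ``root'', the team joins it. Otherwise, if one of them showed ``deciding'', the team disbands. Otherwise the team becomes a \emph{root} and shows this. Both signals carry the tag $(T,s)$, and signals with other tags are ignored.

\emph{Closing.} A root stops showing ``root''. It proceeds to level $s+1$ when the timetable ends.

A completed search finds every team within distance $L$ whose display is up throughout. This is clear for $s\le0$. For $s\ge1$, the searchers' base lies inside the other team's square. So their positive first axis meets its perimeter within distance $4L$, and there is a signpost within $8L/k$ of the meeting point.

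By \eqref{eq:rake}, the raking takes time $O(L^2)=O(4^sT)$ for $s\le0$. For $s\ge1$ it takes time
\[
O(L+L^2/k^2)=O\big(T^{5/6}+(4/9)^sT\big),
\]
apart from the reading of signposts. Both bounds are $O(w_s)$. If lists have at most $\Delta$ entries, then the reports, visits and journeys take time $O(\Delta T^{5/6})$, which is at most $w_s$ for large $K$. So the allotments $d_i$ can be chosen independently of $\Delta$, with a spare $w_s$ for reading signposts. Also, a team which has seen ``root'' arrives before that root leaves the level.

\begin{claim}\label{clm:sep}
In any phase, two roots of level $s$ either have bases more than $L_s$ apart, or started level $s$ more than $w_s$ apart in time. No list has more than $\Delta$ entries, for a constant $\Delta=\Delta(\theta)$.
\end{claim}

\emph{Proof of Claim.} Suppose two roots violate the first statement. By ($*$), each listed the other. The one which began deciding later, or either in case of a tie, then saw the other showing ``deciding'' or ``root''. So it did not become a root.

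Regard the stations as roots of level $-j$. The first statement holds for them too, as $L_{-j}=1$. The teams on a level $s$ list were roots of level $s-1$. Their bases lie in a disc of radius $2L_{s-1}$, and they started level $s-1$ within a time interval of length $O(w_{s-1})$. The first statement at level $s-1$ now bounds their number. \hfill$\diamond$

\smallskip
The \emph{last level} $s=J+1$ has $L_s=T$ and $k_s=\sqrt T$, and occupies stages 2--5 of the phase. Display, search and recall are as above, and the raking takes time $O(T)$, with a spare $T$ allotted for reading. The signposts also show their captain's label. The searchers remember only the largest label belonging to a base within distance $T$, together with that base. In stage 5 a team joins that base if the label exceeds its own.

\begin{claim}\label{clm:team}
Suppose $m$ stations, with distinct labels, take part in a regular phase with $2n\le T=O(n+n^2/N)$. There is $C_3=C_3(\theta)$ such that, if $3m/2>C_3n^2/T$, then with conditional probability $1-o(1)$ some team reaches the census with at least $3m/2-C_3n^2/T$ units.
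\end{claim}

\emph{Proof of Claim.} All teams start any given level within an interval of length $O(T)$. By Claim \ref{clm:sep}, the number of teams entering level $s$ with bases in a given disc of radius $r$ is therefore
\begin{equation}\label{eq:pack}
O\big((1+r/L_{s-1})^2(1+|s|)^2\big).
\end{equation}

We first check that no search runs short of time. A searcher reads each signpost $O(1)$ times. For $1\le s\le J$, the number of signposts of ordinary levels ever placed within $O(L_s)$ of a given base is, by \eqref{eq:pack},
\[
O\Big(\sum_{u=1}^J(1+4^{s-u})\,u^2\,3^u\Big)=O(4^J)=O(T^{2/3})=o(w_s).
\]
By ($*$), the signposts of the last level are present at a different time. Since $L_J\ge T^{5/6}/2$ and $n\le T$, there are $O(T^{1/3}j^2\sqrt T)=o(T)$ of them in all.

A team can therefore disband only if its deciding interval overlaps that of a listed team. These intervals have length $O(L_s)$. Condition on everything up to the end of the team's search. The times at which the listed teams start deciding, if they do, depend only on their tick times and their own draws. The team's own draw is independent of these. So it disbands with probability $O(L_s/w_s)=O(j^2T^{-1/6})$. Summing over the levels, a given unit is sent home with probability $O(j^3T^{-1/6})$. By Markov's inequality, with probability $1-o(1)$ at most $m/2$ of the $2m$ units are lost in this way.

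Let $s^*$ be the first level with $L_{s^*}\ge2n$. A team which halts at level $s$ has at most $2k_s$ units. By \eqref{eq:pack}, the teams halting at levels $s\le s^*$ contain in total at most
\[
O\Big(\sum_{s\ge1}\frac{n^2}{4^sT}\,s^2\,3^s+\frac{n^2}{T^{5/3}}\,j^2\sqrt T\Big)=O(n^2/T)
\]
units. All remaining units belong to teams that complete level $s^*$, and there is at most one such team. If $s^*=J+1$, this is because every team at that level finds the largest label. If $s^*\le J$, then $T^{5/6}\ge2n$, so for large $n$ we are in case (b). There all teams start each level simultaneously, and Claim \ref{clm:sep} applies. After level $s^*$ the surviving team lists nobody, so it stays intact until the census. \hfill$\diamond$

\medskip\noindent
{\sc Step 3.} Consider a team with base $z$ and $k$ members, counted up to a maximum of $T$. Let $R$ be the largest power of two with $R\le T$ and $R^2\le kT$. The team continues only if $R=T$ in (a), or if $R^2\ge KT$ in (b). Otherwise it disbands. It keeps $R^2/T$ members and sends the rest home. Its \emph{rank} is the pair ($R$, label), ordered lexicographically. Let $S$ be the square of side $R/4$ centered at $z$. By \eqref{eq:rake}, each rake below takes time $O(T)$.

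\emph{Census.} The members rake the square of side $2R$ centered at $z$. A member objects if its home is outside $B(z,R)$. It also objects if it sees a standing post within $\frac12$ of a stop that is more than $\delta R/2$ from $z$. If nobody objects and the post $z$ is unretired, this post becomes \emph{certified}, and we call $(z,R)$ a \emph{certificate}. Otherwise the team disbands. Taking $K\ge2/\delta$, we have from the moment of certification that
\begin{equation}\label{eq:gap}
\text{no standing post $x$ satisfies }\delta R<|x-z|\le R.
\end{equation}

\emph{Challenge.} The members rake $S$, showing red. A post which sees red within $\frac12$ retires, unless it is currently certified. At the end of each stop the member looks for a certified post other than $z$ within $\frac12$, and reads the rank from its captain. If this is lower than its own, the member signals the post to retire, which revokes the certificate. Otherwise the member reports a defeat.

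\emph{Verdict.} The team \emph{commits} if no defeat was reported and its certificate has not been revoked. Otherwise it disbands. In either case the post $z$ retires and ceases to be certified. Only committed teams perform the last two stages. By \eqref{eq:gap},
\begin{equation}\label{eq:commit}
\text{when $(z,R)$ commits, all other standing posts in $B(z,R)$ are already retired.}
\end{equation}

\emph{Net} (in (a) only). The $R$ members stand at intervals of $\frac12$ around a square of side $R/8$ centered at $z$. They stay for $\theta R/\eps$ ticks and then return. A runner which sees one of them within $\frac12$ stops.

\emph{Collection.} The members rake $S$ once more, showing a calling color. Any unhired runner, idle point or retired post within $\frac12$ of a stop follows one such member. The one exception is that a post never moves while its captain is on duty beside it. When all are back, the team's units collapse onto $z$, and they and their followers become idle there.

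\smallskip
Challenge, net and collection affect only points in $B(z,R/2)$. Call a certificate \emph{global} if $n\le4\delta R$. The next claim holds in all phases, however the activities of different teams overlap. Islands always refer to the initial positions of the posts.

\begin{claim}\label{clm:cert}
If a certificate $(z,R)$ is not global, then $B(z,R)$ is an island.
\end{claim}

\emph{Proof of Claim.} Let the certificate be issued at time $t$, and let $x_0$ be any post. We identify posts with their initial positions. If $x_i$ is no longer standing at time $t$, let $(x_{i+1},R_{i+1})$ be the committed team which first moved it. Then $x_{i+1}\ne x_i$, and \eqref{eq:gap} gives
\[
|x_i-x_{i+1}|\le\delta R_{i+1}.
\]
For $i\ge1$, the team at $x_i$ committed before the team at $x_{i+1}$, since otherwise \eqref{eq:commit} would have prevented it from committing at all. At that moment $x_{i+1}$ was unretired, so $|x_i-x_{i+1}|>R_i$ by \eqref{eq:commit}. Hence $R_i<\delta R_{i+1}$, and the sequence ends at a post $x_h$ which is standing at time $t$.

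If $h\ge1$, then $|z-x_h|>R_h$ by \eqref{eq:commit}, because $z$ is unretired at time $t$. Thus
\[
|x_0-x_h|\le\delta(R_1+\dots+R_h)\le2\delta R_h<2\delta|z-x_h|.
\]
By \eqref{eq:gap}, $|z-x_h|$ is either at most $\delta R$ or greater than $R$. So, whether or not $h=0$, either $|x_0-z|<2\delta R$ or $|x_0-z|>R/2$. The annulus between these two radii therefore contained no post initially.

Go a distance $3\delta R$ from $z$ in the direction of the center of $\D$. The open disc of radius $\delta R$ about this point lies in the annulus. It also lies in $\D$, since $n>4\delta R$. Finally, the homes of the $R^2/T$ members lie in $B(z,R)$, and each post is home to at most two of them. So $B(z,R)$ contains at least $\kappa(R)$ posts, and $R\ge K$ in both cases. \hfill$\diamond$

\begin{claim}\label{clm:global}
If a global certificate is issued in phase $T$ and the labels in that phase are distinct, then the points have merged by the end of the phase.
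\end{claim}

\emph{Proof of Claim.} We have $T\ge n/(4\delta)$. Since $t_0=O(n/\eps)$, the phase is regular if $\delta$ is small enough. By ($*$), all certificates of the phase are issued before any challenge begins, and all challenges end before any verdict.

Let $(z,R)$ be the certificate of highest rank. It is global, so $\D\subset B(z,8\delta R)\subset S$. Its team is neither defeated nor revoked, and its challenge retires every other standing post. Hence it is the only team to commit. Before the next stage, all units outside this team have gone home and dissolved. Every point outside the team, except for runners still on their routes, is now at rest within distance one of $\D$.

In (a) we have $R=T$. The net is in place by time $aT$, where $a$ depends only on $\theta$, since the earlier stages do not involve $\eps$. At that time every runner is within $2n+\eps aT$ of $z$. This is less than $R/16-1$ if $\eps\le1/(100a)$, $\delta\le1/1000$ and $K$ is large. So every runner is inside the net. A moving runner has speed at least $\eps/\theta$ on average, and reaches the net while it is still up. It then looks around within $\frac14+\eps\le\frac12$ of a member, and stops.

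In (b), the runners do not walk during the collection. Each has covered a length at most $2T$ of its spiral, so it is within $O(\sqrt T)$ of $\D$. As $R\ge\sqrt{KT}$, it lies in $S$ if $K$ is large.

In both cases every point outside the team is at rest in $S$ when the collection begins. All are brought to $z$, and nothing moves afterwards. \hfill$\diamond$

\medskip
We can now finish the proof. Condition on the coin tosses of Step 1. A.a.s.\ there are at least $N/3$ posts and $N/3$ runners. If $N>n^2$, mark the posts with the largest tournament sequences, and any runners. We are then in the setting of Lemmas \ref{lem:supply} and \ref{lem:island}. Apply the latter with $\eta=c_1$, taking $K$ large enough for this too. A runner serves at most one post. So a.a.s.\ there are at least $c_1N'$ supplied posts $v$ such that neither $v$ nor the trace of any runner serving $v$ meets an island. Call these posts \emph{good}.

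Let $T$ be the first phase with $T\ge M(n+n^2/N)$. For large $M$ it is regular. If an earlier phase issues a global certificate, we are done by Claim \ref{clm:global}. Suppose not. Then, by Claim \ref{clm:cert}, all earlier challenges, nets and collections affect only the inner halves $B(z,R/2)$ of islands.

Let $v$ be a good post. It is not retired in an earlier phase. Its sequence is larger than those of all neighboring posts, so it wins the tournament. Each runner serving it stops within $\frac12$ of it, where only $v$ can hire it and no earlier collection reaches. So $v$ forms a station. For large $M$ this happens in time for phase $T$. In (a) it happens by time $t_0$. In (b) the preceding phase allows a walking time $T/Q$, which is enough to cover a trace. The units of $v$ are never kept by a certified team in an earlier phase, since their home lies in no island.

Thus $m\ge c_1N'$ stations take part in phase $T$. Since $n^2/T\le N'/M$, Claim \ref{clm:team} shows that, for large $M$, a.a.s.\ some team reaches the census with at least $c_1N'$ members.

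In (a) we have $T\le2QMn$. If $C_1\ge\max\{4,\,2QM/c_1\}$, the team has at least $T$ members for large $n$, and so $R=T\ge Mn$. In (b) we have $T\ge Mn^2/N'$, and hence
\[
R\ge\tfrac12\min\{T,\sqrt{c_1N'T}\}\ge\tfrac12\min\{M,\sqrt{c_1M}\}\,n,
\qquad
\frac{R^2}{T}\ge\tfrac14\min\{T,c_1N'\}\to\infty.
\]
In both cases the team carries out its census, and $R\ge6n/\delta$ if $M$ is large. All posts and homes are within $2n$ of its base, so nobody objects. Its post is unretired, since no challenge of this phase has begun. It therefore obtains a global certificate. By Claim \ref{clm:global} the points merge by the end of the phase, that is, by time
\[
(1+\sigma A)T=O(n+n^2/N).
\]
In (a) this is $O(n)$.
\end{proof}

The matching lower bound needs very little from the model.

\begin{prop}\label{prop:lower}
Suppose $N\ge2$ points are placed independently and uniformly in $\D$, start with no information about their positions, move at speed at most one and interact only within distance one. They may have unlimited memory, clocks, a common compass and knowledge of $n$ and $N$. For every algorithm,
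\[
\mathbb{P}(\text{the points merge by time }t)\le\frac{N(\pi+4t)}{\pi n^2}.
\]
In particular, if $N=o(n)$ then merging in time $O(n)$ has probability $o(1)$. If $N\to\infty$, any algorithm which a.a.s.\ merges the points by time $t(n)$ has $t(n)=\Omega(n+n^2/N)$.
\end{prop}

\begin{proof}
Fix all coin tosses and the positions of points $2,\dots,N$. Let $y_i(u)$ be the trajectories of these points when point $1$ is absent. Let $x+\gamma(u)$ be the trajectory of point $1$ when it starts alone at $x$. Neither $y_i$ nor $\gamma$ depends on $x$.

The true run agrees with these trajectories until point $1$ first has a neighbor. If this happens by time $t$, then $x$ is within distance one of one of the curves $y_i(u)-\gamma(u)$, $0\le u\le t$. Each curve has length at most $2t$, so its $1$-neighborhood has area at most $\pi+4t$. This proves the inequality. Finally, if $N\to\infty$ then a.a.s.\ two points start at distance at least $n$, and they cannot meet before time $n/2$.
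\end{proof}

\begin{rem}
Assumption 9 of \cite{HMZ} mentions a beacon which a point may leave while it walks within distance one. Allowing this extends the range of interaction by a constant factor, and changes only the constants in Proposition \ref{prop:lower}.
\end{rem}

\section{Comments and Questions}\label{sec:comments}

Connectivity of the initial graph turns out to have no bearing on whether linear time is possible. What matters is whether the total area that the points can inspect in time $O(n)$, which is of order $Nn$, is comparable to the area of the disc. The constant density $N=\Theta(n^2)$ singled out in \cite{HMZ} lies well inside the range of Theorem \ref{thm:main}(a).

Below $C_1n$ points we have used Assumption E. It lets a lone runner search its surroundings efficiently while staying close enough to be collected later.

\begin{question}
\emph{What is the optimal merging time under Assumptions A--D alone when $N=o(n)$? Is it still $\Theta(n^2/N)$?}
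\end{question}

Finite memory refers here to the internal state of a point. A unit holds an unbounded amount of information in the exact positions of its auxiliaries. The algorithm of \cite{HMZ} also relies on exact positions, since it lines up unboundedly many points along a short segment, but our use of them is heavier.

\begin{question}
\emph{Does Theorem \ref{thm:main}(a) survive small errors in measurement and motion, if the points need only gather in a disc of bounded radius?}
\end{question}

Claim \ref{clm:team} makes no use of the randomness of the positions. That enters only in forming the stations and in controlling false certificates. The census, however, relies on there being empty space around the disc. It has no counterpart on a sphere, so \cite[Question 3.5]{HMZ} is not settled by our argument.

Finally, the restriction $N\le2^n$ serves only to end the tournament of Step 1 in time $O(n)$.

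\begin{question}
\emph{Is there a single algorithm under Assumptions A--D which a.a.s.\ merges the points in time $O(n)$ for all $N\ge Cn$, with no upper limit?}
\end{question}

\end{document}
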